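# The Undecidability of Minima Stability: A View from a Single Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

At a twice differentiable minimum, linear stability of gradient descent (GD) is settled by comparing the top Hessian eigenvalue with $2/\eta$, where $\eta$ is the step size. For the non-differentiable minima of ReLU networks, Mulayoff, Michaeli and Soudry gave a necessary condition and a sufficient condition, which do not match. We prove that no decidable criterion can close this gap. Stability under full-batch GD is undecidable already for a single bias-free ReLU neuron with the quadratic loss. This holds even when the input dimension and the number of samples are fixed (large) constants, and the loss is strongly convex with a bounded condition number. Undecidability persists for the actual nonlinear dynamics when the output weight is trained as well. Finally, for every $\delta>0$ we construct one dataset, with sharpness at most $(2+\delta)/\eta$ everywhere, on which it is undecidable whether GD converges from a given rational initialization.

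## 1 Introduction

A large step size prevents GD from settling in sharp minima [9, 21]. This observation underlies an attractive approach to implicit bias: one identifies the stable minima, and then asks what functions they implement. Mulayoff, Michaeli and Soudry [15] used it to bound the curvature of functions learned by shallow ReLU networks. Approximation and generalization results followed [16, 17]. The appeal of the approach is that stability can be read off the Hessian, with no need to follow a trajectory.

A ReLU network, however, need not have a Hessian at its minima. When a neuron switches exactly on a training point, several Hessians meet there. To handle this, [15] modeled GD as a switching linear system, and gave one eigenvalue condition that implies stability and another that rules it out. One would like an exact condition, which would be the correct notion of sharpness for ReLU networks.

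There is reason to hope for one. Although general switching systems are intractable [5, 6], those generated by GD are very special. Their matrices are symmetric, and their pieces fit together into the gradient of a single function. In recurrent threshold networks, symmetry alone forces every orbit into a cycle of length at most two [10].

We show that no decidable exact condition exists, even for

$$\mathcal L(w)=\frac1{2n}\sum_{j=1}^n\sigma(w^Tx_j)^2,\qquad \sigma(u)=\max\{u,0\}. \tag{1}$$

This is the loss of one neuron with zero labels. It is convex and has a Lipschitz gradient. Our main result (Theorem 1) converts any Turing machine into a dataset of fixed size and dimension for which one of two things happens. Either GD converges exponentially to $w^*=0$ from every initialization, or it diverges exponentially from points arbitrarily close to $w^*$. No algorithm can tell which.

The main difficulty is that stability concerns *all* perturbations, and almost none of them encode a computation. We build a loss on which any deviation from the intended computation is amplified until it sends GD to the minimum. As a result, only a faithful computation can cause instability.

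## 2 Minima stability

We consider full-batch GD, $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$, on the quadratic loss $\mathcal L(\theta)=\frac1{2n}\sum_j(f_\theta(x_j)-y_j)^2$, near a point $\theta^*$ of zero loss. The losses we construct are continuously differentiable near $\theta^*$, so the convention for $\sigma'(0)$ plays no role.

Each activation pattern on the training set defines a *mode*. Let $\mathcal I$ be the set of modes that have nonempty interior and contain $\theta^*$ in their closure. Let $H_m$ be the Hessian at $\theta^*$ of the loss in mode $m$. The linearized dynamics of [15] is

$$\theta_{t+1}-\theta^*=(I-\eta H_{m(\theta_t)})(\theta_t-\theta^*), \tag{2}$$

where $m(\theta)$ is the mode of $\theta$.

**Definition 1** (Linear stability [15]). *The minimum $\theta^*$ is linearly stable if, for small $\varepsilon>0$, every solution of (2) with $\|\theta_0-\theta^*\|\le\varepsilon$ satisfies $\limsup_t\|\theta_t-\theta^*\|\le\varepsilon$.*

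**Definition 2** (Lyapunov stability). *The minimum $\theta^*$ is Lyapunov stable if for every $\varepsilon>0$, all GD trajectories that start sufficiently close to $\theta^*$ remain within distance $\varepsilon$ of it.*

With a single mode, linear stability is equivalent to $\lambda_{\max}(H)\le2/\eta$. With several modes, it holds if $\max_m\lambda_{\max}(H_m)\le2/\eta$ [15, Lemma 3]. It fails if the $H_m$ share an eigenvector whose eigenvalues all exceed $2/\eta$ [15, Lemma 2].

That paper also studies *strong* stability, which for GD means that no step of (2) increases the distance to $\theta^*$. This one-step property is decidable, and our results do not concern it.

## 3 The undecidability of minima stability

Throughout, datasets are rational and the step size is $\eta=n$. This is only a normalization, since multiplying the inputs in (1) by $\lambda$ has the same effect as multiplying $\eta$ by $\lambda^2$.

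A Turing machine is *immortal* if it runs forever from some configuration, where both the state and the entire infinite tape may be arbitrary. Otherwise it is *mortal*. Hooper [11] proved that no algorithm decides whether a given deterministic one-tape machine is mortal.

**Theorem 1** (Stability of a single neuron). *There are absolute constants $d,n,C$ and an algorithm that maps each Turing machine $\mathcal M$ to inputs $x_1,\dots,x_n\in\mathbb Q^d$ with the following properties. The loss (1) satisfies $\frac12I\preceq\eta H_m\preceq CI$ for all $m\in\mathcal I$, and:*

1. *If $\mathcal M$ is mortal, there is $\Gamma<\infty$ such that every GD trajectory satisfies $\|w_t\|\le\Gamma2^{-t}\|w_0\|$.*
2. *If $\mathcal M$ is immortal, there are arbitrarily small $w_0$ for which $\inf_t2^{-t}\|w_t\|>0$.*

*Hence linear stability of the minimum $w^*=0$, its Lyapunov stability, and global convergence of GD are all undecidable.*

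**Corollary 1.** *For these $d$ and $n$, stability is not equivalent to any first-order formula over the reals, with rational coefficients, in the entries of the data. Moreover, in case 1 the amplification $\sup_{t,\,w_0\neq0}\|w_t\|/\|w_0\|$ is not bounded by any computable function of the dataset.*

The first statement covers every finite combination of algebraic conditions on the eigenvalues and eigenvectors of the $H_m$. It also covers the existence of a polynomial Lyapunov function of prescribed degree. The second says that a stable minimum can produce loss spikes whose height admits no computable bound.

In Theorem 1 the neuron vanishes at the minimum and its output weight is fixed. Neither feature is essential.

**Theorem 2** (Training both layers). *Let $f(x)=a\,\sigma(w^Tx)$, with both $a$ and $w$ trained. From $\mathcal M$ one can compute a dataset of fixed size and dimension, and a rational zero-loss point $\theta^*$ with $a^*\ne0$ and $w^*\ne0$, such that the following are equivalent: $\mathcal M$ is mortal; $\theta^*$ is linearly stable; $\theta^*$ is Lyapunov stable.*

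The constant $C$ in Theorem 1 is large. For convergence from a *given* initialization, we can locate the onset of undecidability exactly. If $\frac12I\preceq\eta H_m\prec2I$ for all modes of (1), then GD is a contraction and always converges. Immediately beyond this range we have the following.

**Theorem 3** (Computation at the edge of stability). *For every rational $\delta\in(0,1)$ there is a fixed dataset whose loss (1) satisfies*

$$\tfrac12I\preceq\eta H_m\preceq(2+\delta)I,\qquad\eta\|H_m-H_{m'}\|\le\delta\qquad\text{for all }m,m'\in\mathcal I,$$

*and has the following property. From any Turing machine and finite input one can compute a rational initialization such that GD diverges if the machine halts, and converges to $0$ otherwise.*

Here the minimum itself is unstable. What cannot be decided is which points GD brings to it.

## 4 Proof outlines

We pass from Turing machines to piecewise affine maps, then to recurrent ReLU networks, and finally to GD. The first two steps adapt known techniques [6, 13, 18]. The third is the main one.

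### 4.1 From machines to recurrent networks

A *box map* consists of finitely many closed rational boxes $B_l\subseteq[0,1]^r$, possibly degenerate, and rational affine maps $\varphi_l$ with $\varphi_l(B_l)\subseteq[0,1]^r$. The boxes are at pairwise $\ell_1$ distance at least $2\gamma$, for a rational $\gamma\in(0,1]$. The map sends $u\in B_l$ to $\varphi_l(u)$ and is undefined elsewhere. It is *immortal* if it has an infinite orbit. We first show that a map of fixed size suffices (see proof in Appendix I).

**Lemma 1.** *From $\mathcal M$ one can compute a box map that is immortal if and only if $\mathcal M$ is. It has $r=6$, $\gamma=1/40$, coefficients of magnitude at most $20$, and a number of boxes independent of $\mathcal M$.*

A *ring* is a matrix $F\in\mathbb Q^{\nu\times\nu}$ whose indices, called units, are split into nonempty layers $U_0,U_1,U_2$, numbered modulo 3. We require $F_{ij}=0$ unless $j\in U_k$ and $i\in U_{k+1}$ for some $k$. A *pulse* is a nonnegative vector supported on one layer. A *ring orbit* is a sequence of pulses with $\zeta_{t+1}=\sigma(F\zeta_t)$. The ring is *immortal* if some orbit never vanishes. Rings can simulate box maps (see proof in Appendix II).

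**Lemma 2.** *From a box map one can compute a ring that is immortal if and only if the box map is. Its size depends only on $r$ and the number of boxes. Its entries are bounded in terms of $r$, $\gamma$ and a bound on the coefficients. Each infinite orbit of the box map yields a bounded ring orbit in which a designated unit of the current layer, the reference unit, equals $1$.*

### 4.2 From recurrent networks to gradient descent

For the function $\frac12\|w\|^2+\frac12\|\sigma(Xw)\|^2$, unit-step GD gives the recursion $s^+=\sigma(-XX^Ts)$ for $s=\sigma(Xw)$. The coupling is symmetric, so it cannot favor one direction around a ring. We therefore add a second group of units with the opposite sign,

$$Q(w)=\tfrac12\|w\|^2+\tfrac12\|\sigma(Xw)\|^2-\tfrac12\|\sigma(Zw)\|^2. \tag{3}$$

For our choice of $Z$, the first term absorbs the last, and $Q$ is still a sum of squared ReLUs. The GD map is

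$$T(w)=w-\nabla Q(w)=Z^T\sigma(Zw)-X^T\sigma(Xw), \tag{4}$$

and the coupling between $s=\sigma(Xw)$ and $p=\sigma(Zw)$ is now antisymmetric. We let $s$ and $p$ carry two copies of the computation. A mismatch between their total masses grows faster than the signal, and eventually extinguishes it (see proof in Appendix III).

**Lemma 3** (Simulation from all initializations). *Let $F$ be a ring, and let $b\ge\nu\max\{1,\max_{ij}|F_{ij}|\}$ be an integer. One can compute $X,Z\in\mathbb Q^{\nu\times d}$, whose $2\nu$ rows are linearly independent, and a dataset whose loss (1) satisfies $\eta\mathcal L=Q$ and $\frac12I\preceq\eta H_m\preceq CI$. Here $d,n,C$ depend only on $\nu$ and $b$. Writing $s_t=\sigma(Xw_t)$ and $p_t=\sigma(Zw_t)$, we have:*

1. *If $s_0=p_0$ is a pulse, then $s_t=p_t$ is its ring orbit.*
2. *For every $w_0$, either $\|w_t\|=O(4^{-t})$, or from some time on $s_t=p_t$ is a ring orbit that never vanishes.*

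*Proof of Theorem 1.* Lemmas 1 and 2 give a ring $F_0$ of fixed size $\nu$. Let $b_0$ be an integer, independent of $\mathcal M$, with $b_0\ge\nu\max\{1,\max_{ij}|(F_0)_{ij}|\}$. Set

$$\Lambda=2b_0,\qquad F=\Lambda F_0,\qquad b=\Lambda b_0, \tag{5}$$

and apply Lemma 3. Scaling a ring does not affect its mortality. Also, for the loss (1), the system (2) is GD itself.

Suppose $\mathcal M$ is immortal. Then $F$ has an orbit whose reference unit equals $\Lambda^t$. Since the rows of $X$ and $Z$ are independent, we can solve $Xw_0=Zw_0=\zeta_0$. Part 1 of Lemma 3 gives $\|X\|\|w_t\|\ge\Lambda^t\ge2^t$. By positive homogeneity of $T$, we may shrink $w_0$ at will.

Suppose $\mathcal M$ is mortal. Part 2 gives $(2T)^t(w)\to0$ for every $w$. Thus each unit vector has a neighborhood on which some iterate of $2T$ has norm less than $1$. By compactness and homogeneity, there is $t_0$ such that every $w$ satisfies $\|(2T)^t(w)\|\le\|w\|$ for some $1\le t\le t_0$. Since $T$ is Lipschitz and $T(0)=0$, concatenating these stretches gives $\|(2T)^t(w)\|\le\Gamma\|w\|$ for all $t$. $\square$

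*Proof of Corollary 1.* First-order statements over the reals with rational coefficients are decidable [19], which gives the first claim. For the second, suppose a computable bound $\Gamma'$ exists. The numbers $\mu_t=\max_{\|w\|=1}\|T^t(w)\|$ can be effectively compared with rationals, again by [19]. Search for $t$ with $\mu_t<1$ or $\mu_t>\Gamma'$. The former happens exactly in case 1 and the latter exactly in case 2, so the search decides mortality. $\square$

Theorem 2 needs a further argument, because training $a$ perturbs the simulation and perturbations tend to destroy it. In Appendix IV we choose the initial mismatch so as to offset all later perturbations. For Theorem 3, we scale down the map (4) and let the halting state excite one slightly unstable coordinate (Appendix V).

## 5 Related work

Linear stability of minima was studied in [21], and an exact mean-square threshold for SGD at twice differentiable minima was obtained in [14]. For non-smooth losses, besides the conditions of [15], Josz and Lai [12] gave sufficient conditions for instability of the subgradient method. Vardi and Shamir [20] proved a different impossibility result for a single ReLU neuron: its implicit bias is not described by any nontrivial regularizer.

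The closest results are those of Blondel et al. on undecidability of stability for piecewise affine systems [5] and saturated linear systems [6]. We take from [6] the use of Hooper's theorem and the strategy of driving invalid encodings to zero. Encoding stacks in Cantor sets follows [13, 18]. Ben-Amram [4] studied mortality with a bounded number of affine pieces over the integers. More recently, Baeumer and Kresin [3] reduced mortality to a dichotomy between decay and exponential growth for ReLU flows, and Bournez, Cohen and Wurm [7] simulated Turing machines by iterating narrow ReLU networks. These works do not require the dynamics to be a gradient step. Our contribution is Lemma 3, which realizes such dynamics by GD on a convex one-neuron loss while controlling every other trajectory.

Learning algorithms are also known to compute in other settings. Chatziafratis, Roughgarden and Wang [8] encoded polynomial-space computations in online GD through a designed sequence of examples. Abbe and Sandon [1] emulated learning algorithms by SGD on purpose-built networks, and Andrade, Frongillo and Piliouras [2] proved Turing completeness of learning in games. Here there is one fixed convex objective, and the undecidable property belongs to its minimum.

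## 6 Conclusion

The stability of a non-differentiable minimum cannot in general be decided, even for one neuron trained by full-batch GD. Checkable stability conditions for ReLU networks must therefore leave a gap, as those of [15] do, or restrict the networks or the data.

Our construction uses no biases, a large input dimension, and many samples lying exactly on the kink. It does not settle the univariate case or minibatch SGD. We also do not know whether the constant $C$ in Theorem 1 can be taken arbitrarily close to $2$.

# Supplementary Material

## I Proof of Lemma 1

**Rewriting rules.** Code the states and tape symbols of $\mathcal M$ by distinct binary blocks of equal length. A configuration is a pair of stacks. The left stack holds the tape to the left of the head, nearest cell first. The right stack holds the state, followed by the rest of the tape. A transition from state $\mathsf q$ reading $\mathsf a$ to state $\mathsf q'$ writing $\mathsf b$ replaces prefixes of the stacks by the rules

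$$(\varnothing,\mathsf{qa})\to(\mathsf b,\mathsf q')\ \text{ for a right move},\qquad(\mathsf c,\mathsf{qa})\to(\varnothing,\mathsf q'\mathsf{cb})\ \text{ for a left move},$$

with one left rule for each symbol $\mathsf c$.

The machine is immortal if and only if some pair of finite or infinite binary words admits infinitely many successive rule applications. Indeed, given such a pair, fill the positions that are never read with blanks to obtain an immortal configuration. The converse is immediate.

**Stacks as numbers.** For a digit $j\in\{0,\dots,9\}$, let $I_j=[2j/20,(2j+1)/20]$. Pushing $j$ is the bijection $u\mapsto(u+2j)/20$ from $[0,1]$ to $I_j$, and popping $j$ is its inverse. A word $\omega$ is represented by $\sum_{i\ge1}2\omega_i20^{-i}$. Conversely, any $u\in[0,1]$ determines a possibly finite binary word, obtained by popping as long as the value lies in $I_0\cup I_1$. Binary pushes and pops act on this word in the usual way.

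**An interpreter.** We use six coordinates: the two stacks, a stack of guesses, a program stack, a timer, and a control value. The control is *waiting*, *running* or *done*, coded by $0,\frac12,1$. The top digit of the program selects one of ten instructions.

- Eight instructions push or pop a specified bit on the left or right stack. They are executed when running and skipped otherwise. An executed pop is defined only if the top bit matches.
- When waiting, CHOOSE pops a bit from the guesses, and switches to running if this bit is $1$. In the other two control states it switches to done.
- END is undefined when waiting. Otherwise it resets the control to waiting, the program to a fixed word $\pi$, and the timer to $2^{-|\pi|}$.

Every instruction except END also pops the program, requires the timer to lie in $[2^{-|\pi|},\frac12]$, and doubles the timer. The word $\pi$ lists, for each rule, CHOOSE followed by the pops and pushes of that rule. It finishes with END.

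This is a box map with a fixed number of boxes and coefficients of magnitude at most $20$. Distinct boxes differ in the control, the instruction or the guessed bit, so they are at least $1/20$ apart.

On an infinite orbit, the timer forces END to occur. From then on $\pi$ is executed repeatedly, and each pass applies exactly one rule. Hence $\mathcal M$ is immortal. Conversely, an infinite run of $\mathcal M$ gives an infinite orbit when the guesses select the rules used by that run. $\square$

## II Proof of Lemma 2

Write $B_l=\prod_i[\alpha_{li},\alpha'_{li}]$. Let $R\ge1$ bound all coefficients of the $\varphi_l$, including constant terms, and put $\Theta=R(r+1)/\gamma$. Let $\hat\varphi_l(c,u)$ be the linear map that equals $c\,\varphi_l(u/c)$ for $c>0$.

Layer $U_0$ holds a reference value $c$, an error flag $q$, and a vector $u\in\mathbb R^r$, all nonnegative. Layer $U_1$ holds copies of these, together with $\sigma(q-c)$ and the values $\sigma(\alpha_{li}c-u_i)$ and $\sigma(u_i-\alpha'_{li}c)$. Let $D_l$ be the sum of the last two over $i$. Then $D_l=c\operatorname{dist}_1(u/c,B_l)$ if $c>0$, and $D_l=\|u\|_1$ if $c=0$.

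Layer $U_2$ holds $c$ and

$$\bar q=\sigma\big(q-\sigma(q-c)\big)=\min\{q,c\},\qquad g_l=\sigma(\gamma c-D_l),\qquad h_l=\sigma\big(\hat\varphi_l(c,u)-\Theta D_l\mathbf 1\big).$$

The ring closes with

$$c'=\sigma(c-\bar q),\qquad q'=\sigma\Big(\bar q+\gamma c-\sum_lg_l\Big),\qquad u'=\sum_lh_l.$$

The copies of $c$ are the reference units.

Suppose $q=0$, $c>0$ and $u/c\in B_l$. Then $D_l=0$ and $D_{l'}\ge2\gamma c$ for $l'\ne l$, so

$$(c',q',u')=\big(c,\,0,\,c\,\varphi_l(u/c)\big).$$

Taking $c=1$, each infinite orbit of the box map gives the required ring orbit.

Conversely, consider a ring orbit that never vanishes, at its visits to $U_0$. If $c=0$, then all of $U_2$ vanishes two steps later. So $c>0$ at every visit, and $c'>0$ forces $q<c$. At most one $g_l$ is nonzero, and therefore

$$c'=c-q,\qquad q'=q+c\min\Big\{\gamma,\operatorname{dist}_1\Big(u/c,\bigcup_lB_l\Big)\Big\}.$$

If $q>0$, then $q'>0$ and $c'/q'\le c/q-1$, which cannot continue forever. Hence $q=0$ at every visit. It follows that $u/c$ always lies in a box and traces an infinite orbit of the box map. $\square$

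## III Proof of Lemma 3

### III.1 The dataset

Set

$$\tau=\frac1{1152\,b^3},\qquad J=12b,\qquad K=\frac{2J}\tau,\qquad K'=\frac{2K}\tau .$$

Define $W\in\mathbb Q^{\nu\times\nu}$ by setting, for $j\in U_k$,

$$W_{ij}=\begin{cases}F_{ij},&i\in U_{k+1},\\-J,&i\in U_k,\\-K,&i\in U_{k-1}.\end{cases}$$

We take $Z=[\tau I,\ 0]$ and $X=[-W^T/\tau,\ Y]$. The matrix $Y$ is chosen so that $A=XX^T$ satisfies

$$A_{ij}=A_{ji}=K-F_{ij}\quad(j\in U_k,\ i\in U_{k+1}),\qquad A_{ij}\ge K'\quad(i,j\in U_k).$$

To achieve this, prescribe $A_{ij}=K'$ for distinct units in the same layer. Give $Y$ a column $e_i+\big(A_{ij}-(W^TW)_{ij}/\tau^2\big)e_j$ for each $i<j$, and a column $K'e_i$ for each $i$. The latter columns ensure $A_{ii}\ge K'$, and make the rows of $X$ and $Z$ linearly independent.

With this $Z$, equation (3) reads

$$2Q(w)=\|\sigma(Xw)\|^2+\sum_{i\le d}\sigma(-w_i)^2+(1-\tau^2)\sum_{i\le\nu}\sigma(w_i)^2+\sum_{i>\nu}\sigma(w_i)^2 .$$

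Every positive rational is a sum of at most four rational squares. Hence a squared ReLU with a positive rational coefficient is the contribution of at most four rational samples. This gives a dataset with $\eta\mathcal L=Q$, and

$$(1-\tau^2)I\preceq\eta H_m\preceq(1+\|A\|)I.$$

The dimension, the number of samples and a bound on $\|A\|$ depend only on $\nu$ and $b$.

### III.2 The dynamics

By (4), $w^+=Z^Tp-X^Ts$. Therefore

$$p^+=\sigma(Ws+\tau^2p),\qquad s^+=\sigma(-As-W^Tp).$$

Let $S=\|s\|_1$ and $P=\|p\|_1$, and let $S_k,P_k$ be the masses on $U_k$. For $i\in U_k$, the recursion is

$$p_i^+=\sigma\big((Fs)_i-JS_k-KS_{k+1}+\tau^2p_i\big), \tag{S1}$$

$$s_i^+=\sigma\Big((Fs)_i+(F^T(s-p))_i+K(P_{k-1}-S_{k-1}-S_{k+1})+JP_k-\sum_{j\in U_k}A_{ij}s_j\Big). \tag{S2}$$

We use three elementary bounds. The absolute row and column sums of $F$ are at most $b$. All entries of $A$ are at least $K/2$. All entries of $-W^T$ are at most $K$.

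Call a state *aligned* if $s$ and $p$ are supported on the same layer $U_k$, and write $\Delta=P-S$. For an aligned state, (S1) and (S2) give

$$p^+=\sigma(Fs),\qquad s^+=\sigma(Fs+K\Delta\mathbf 1)\qquad\text{on }U_{k+1}. \tag{S3}$$

On $U_k$, the arguments of $\sigma$ in (S1) and (S2) are at most $-JS+P$ and $JP-K'S$, respectively. On $U_{k-1}$ they are at most $-KS$ and $b(S+P)-KS$. Thus,

$$\text{if the state is aligned and }P\le2S,\text{ all arguments outside }U_{k+1}\text{ are at most }-S. \tag{S4}$$

Taking $s=p$ in (S3) and (S4) proves part 1.

### III.3 Arbitrary initializations

If $(s_t,p_t)=(0,0)$ at some time, then $w_{t+1}=0$ and part 2 holds. Assume from now on that this never happens.

**Step 1: $0<S<2P$ at all times.** If $S\ge2P$, then $s_i^+\le\sigma(KP-KS/2)=0$ for every $i$. It therefore suffices to exclude $s=0$.

Suppose $s=0$, and choose $k$ with $P_k\ge P/3$. Then $p^+=\tau^2p$, and every entry of $s^+$ is at most $KP$. By (S2),

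$$S_k^+\ge(J/3-b)P\ge JP/4,\qquad S_{k+1}^+\ge(K/3-b)P\ge KP/4.$$

Thus $S^+\ge2P^+$, which gives $s^{++}=0$. Moreover, $JS_l^++KS_{l+1}^+\ge JKP/4=3bKP$ for each of the three layers $l$. The remaining terms in (S1) total at most $bKP+P$, so $p^{++}=0$ as well. This contradicts our assumption.

It now follows from (S1) that

$$P^+\le bS+\tau^2P\le3bP. \tag{S5}$$

**Step 2: decay, or three consecutive active times.** Call a time *active* if $S\ge\tau P$. At an inactive time, (S5) gives $P^+\le2b\tau P$. If there are never three consecutive active times, then

$$P_{t+3}\le18b^3\tau P_t=P_t/64$$

for all $t$. Since $S<2P$, this yields $\|w_t\|=O(4^{-t})$. It remains to treat the other case.

**Step 3: three consecutive active times force alignment.** At an active time $t$, suppose $p_i^+>0$ with $i\in U_{k+1}$. Such an $i$ exists by Step 1. Equation (S1) gives

$$J(S-S_k)<bS+\tau^2P\le2bS,$$

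so $S_k>S/2$. This determines $k$ uniquely, and we denote it by $k_t$. In particular, $p_{t+1}$ is supported on $U_{k_t+1}$.

Suppose in addition that $p_t$ is supported on a single layer $U_l$. For $i\notin U_{l+1}$,

$$-(W^Tp)_i\le JP\le KS/2\le(As)_i,$$

while for $i\in U_{k_t}$,

$$-(W^Tp)_i\le KP\le K'S/2\le(As)_i.$$

Since $s_{t+1}\neq0$, we conclude that

$$s_{t+1}\text{ is supported on }U_{l+1},\qquad l+1\ne k_t. \tag{S6}$$

Now let $t,t+1,t+2$ be active. Applying (S6) at time $t+1$ shows that $s_{t+2}$ is supported on $U_{k_t+2}$, and that $k_{t+1}\ne k_t+2$. Hence $k_{t+2}=k_t+2$. Applying (S6) at time $t+2$ gives $k_{t+1}+2\ne k_{t+2}$, that is, $k_{t+1}\ne k_t$. Modulo 3, only $k_{t+1}=k_t+1$ remains. So $p_{t+2}$ is also supported on $U_{k_t+2}$, and the state at time $t+2$ is aligned.

**Step 4: alignment persists.** If an aligned state were inactive, we would have $\Delta\ge P/2$. Then (S3) and (S5) would give

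$$S^+\ge KP/2-bP\ge6bP\ge2P^+,$$

contrary to Step 1. So an aligned state is active, and Step 3 shows that its successor is aligned.

**Step 5: the mismatch vanishes.** In (S3), all differences $p_i^+-s_i^+$ have the same weak sign. Both $p^+$ and $s^+$ are nonzero, so both are positive at a unit of $U_{k+1}$ that maximizes $(Fs)_i$. At that unit the difference equals $-K\Delta$. Hence

$$|\Delta^+|\ge K|\Delta|.$$

But $|\Delta|\le P$ by Step 1, and $P$ grows by a factor of at most $3b<K$ per step. Therefore $\Delta=0$ at every aligned time. By (S3), from the next step on $s=p$ is a ring orbit that never vanishes. $\square$

## IV Proof of Theorem 2

Take the dataset of Theorem 1 and append a zero coordinate to each input. Add one sample with input $(0,\dots,0,\frac12)$ and label $\frac12$. Write $w=(v,z)$, and let $\theta^*$ be the point $(a,v,z)=(1,0,1)$. Near it,

$$\eta\mathcal L=a^2Q(v)+\tfrac18r^2,\qquad r=az-1,$$

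and GD reads

$$v^+=T(v)+(1-a^2)\nabla Q(v),\qquad a^+=a-2aQ(v)-\tfrac14zr,\qquad z^+=z-\tfrac14ar .$$

The system (2) acts by $T$ on $v$, and by the nonexpansive matrix $I-\frac14\mathbf 1\mathbf 1^T$ on $(a-1,z-1)$. By Theorem 1, it is linearly stable if and only if $\mathcal M$ is mortal.

For the nonlinear dynamics, $r^+=\big(1-\frac14(a^2+z^2)\big)r+O(r^2+\|v\|^2)$. Thus $|r^+|\le\frac34|r|+O(\|v\|^2)$ in a fixed neighborhood of $\theta^*$. Summing the updates shows that, while the iterates remain there,

$$|a_t-1|+|z_t-1|\le C_0\Big(|a_0-1|+|z_0-1|+\sum_{t'<t}\|v_{t'}\|^2\Big). \tag{S7}$$

### IV.1 Mortal machines

Choose $t_0$ with $\|T^{t_0}(v)\|\le\|v\|/2$ for all $v$, and let $V(v)=\sum_{t<t_0}\|T^t(v)\|$. This function is Lipschitz, and $V(T(v))\le V(v)-\|v\|/2$. Hence $V(v^+)\le V(v)-\|v\|/4$ whenever $a$ is close enough to $1$. As long as this holds, $\sum_t\|v_t\|\le4V(v_0)$. By (S7) and induction, it holds forever if $\theta_0$ is close to $\theta^*$, and then $\|\theta_t-\theta^*\|=O(\|\theta_0-\theta^*\|)$ uniformly in $t$. So $\theta^*$ is Lyapunov stable.

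### IV.2 Immortal machines

Let $\zeta_t$ be the ring orbit from the proof of Theorem 1, scaled so that its reference unit equals $c_t=\varepsilon\Lambda^t$. Then $\|\zeta_t\|_1=O(c_t)$. Start from $a_0=z_0=1$. Using a fixed linear right inverse, choose $v_0$ with

$$Xv_0=\zeta_0,\qquad Zv_0=\zeta_0+\Delta_0e_{\rm ref},$$

where $e_{\rm ref}$ indicates the reference unit and $\Delta_0$ is a free parameter.

We will find constants $D,D',\varepsilon_1>0$, independent of $\varepsilon$, for which the following holds.

**Claim.** *Whenever $c_t\le\varepsilon_1$, there is a closed interval of parameters $\Delta_0$ on which, for all $t'\le t$, the state is aligned on the layer of $\zeta_{t'}$ and*

$$|\Delta_{t'}|\le Dc_{t'}^3,\qquad\|s_{t'}-\zeta_{t'}\|_1\le D'c_{t'}^3. \tag{S8}$$

*At the two endpoints of this interval, $\Delta_t$ takes the two values $\pm Dc_t^3$.*

*Choice of constants.* We require $(D+D')\varepsilon_1^2\le\frac14$. Then (S8) implies $\frac34c_t\le S_t=O(c_t)$ and $P_t\le2S_t$. Hence $\|v_0\|\le C_1c_0$ and $\|T(v_t)\|\le C_1c_t$, with $C_1$ independent of $D$, $D'$ and $\varepsilon$.

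Let $\xi_t=v_{t+1}-T(v_t)$. If $\|v_{t'}\|\le C_1c_{t'}$ for all $t'\le t$, then (S7) gives $\|\xi_t\|=O(c_t^3)$. For small $\varepsilon_1$ it follows that $\|v_{t+1}\|\le2C_1c_t\le C_1c_{t+1}$. So these bounds propagate as long as (S8) holds, and we can fix $D$ such that

$$\|X\xi_t\|_1+\|Z\xi_t\|_1\le Dc_t^3 .$$

Put $D'=(\nu K+1)D$, and take $\varepsilon_1$ sufficiently small.

*Induction.* For $t=0$, take the interval $[-Dc_0^3,Dc_0^3]$. Assume the claim at time $t$. The arguments of $\sigma$ at the next step differ from those in (S1) and (S2) by at most $Dc_t^3<S_t$ in total. By (S4), the next state is aligned. By (S3),

$$\|s_{t+1}-\zeta_{t+1}\|_1\le(bD'+\nu KD+D)c_t^3=(b+1)D'c_t^3\le D'c_{t+1}^3,$$

since $b+1\le\Lambda^3$ by (5).

At the reference unit, both arguments in (S3) equal $c_{t+1}+O(c_t^3)$, and so are positive. As in Step 5 of Appendix III, we obtain

$$|\Delta_{t+1}+\kappa K\Delta_t|\le Dc_t^3\qquad\text{for some }\kappa\ge1.$$

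At the two endpoints, $\Delta_{t+1}$ therefore has opposite signs and magnitude at least $(K-1)Dc_t^3\ge Dc_{t+1}^3$. It depends continuously on $\Delta_0$. Hence there is a subinterval on which it stays in $[-Dc_{t+1}^3,Dc_{t+1}^3]$ and attains the two extremes at the endpoints. This proves the claim.

Apply the claim at the last $t$ with $c_t\le\varepsilon_1$. It gives a trajectory that starts within $O(\varepsilon)$ of $\theta^*$ and reaches $\|\sigma(Xv_t)\|_1\ge3\varepsilon_1/(4\Lambda)$. Since $\varepsilon$ is arbitrarily small, $\theta^*$ is not Lyapunov stable. $\square$

## V Proof of Theorem 3

Fix a universal Turing machine with alphabet $\{0,1\}$, blank symbol $0$, and one halting state. Represent its states by distinct rationals in $[0,1]$, and the two halves of its tape by stacks as in Appendix I. This gives a box map with one box for each non-halting state and pair of top bits. Add a box $B_*$ for the halting state, on which the map is the identity. Each finite input gives a rational point whose orbit is infinite, and enters $B_*$ if and only if the machine halts.

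Apply Lemmas 2 and 3 to obtain $Q$ and $T$. Let $L$ be a Lipschitz constant of $T$. For a given input, let $\zeta_t$ be its ring orbit with $c=1$, starting on $U_0$. Solve $Xv_0=Zv_0=\zeta_0$ over $\mathbb Q$.

Let $i_*$ be the index of the unit $g_*$ associated with $B_*$ in Appendix II, and write $v_*$ for coordinate $i_*$ of $v$. Along the orbit $v=T^t(v_0)$, we have $\sigma(\tau v_*)=(\zeta_t)_{i_*}$. Thus $v_*\le0$ forever if the machine does not halt. If it halts, then $\tau v_*=\gamma$ at the first time that $v_*>0$. The vectors $T^t(v_0)=(Z-X)^T\zeta_{t-1}$, $t\ge1$, are bounded independently of the input. So at that time $v_*\ge\kappa\|v\|$, for a constant $\kappa>0$.

For a small rational $\rho>0$, define

$$G(v,z)=\tfrac{1-\rho}2\|v\|^2+\rho Q(v)+\big(1+\tfrac\delta4\big)z^2+\tfrac\rho2\sigma(z+v_*)^2 .$$

This is a positive rational combination of squared ReLUs, so $G=\eta\mathcal L$ for a rational dataset, as in Appendix III.1. Its mode Hessians lie within $O(\rho)$ of $\operatorname{diag}(I,2+\delta/2)$, which gives the stated bounds for small $\rho$. GD reads

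$$v^+=\rho T(v)-\rho\,\sigma(z+v_*)e_{i_*},\qquad z^+=-\big(1+\tfrac\delta2\big)z-\rho\,\sigma(z+v_*).$$

Start from $(v_0,0)$. Up to and including the first time that $v_*>0$, the iterate is $(\rho^tT^t(v_0),0)$. If the machine does not halt, this holds forever and GD converges to $0$.

If the machine halts, the step after that time gives

$$|z^+|=\rho v_*>0,\qquad\|v^+\|\le\rho(L+1)\|v\|\le R|z^+|,\qquad R=(L+1)/\kappa.$$

The constant $R$ does not depend on $\rho$. On the cone $\|v\|\le R|z|$, for small $\rho$,

$$|z^+|\ge\big(1+\tfrac\delta2-\rho(1+R)\big)|z|\ge\big(1+\tfrac\delta4\big)|z|,\qquad\|v^+\|\le\rho(LR+R+1)|z|\le R|z^+|.$$

Thus the cone is invariant, and GD diverges.The dataset depends only on $\delta$ and on the universal machine. Encoding an arbitrary machine and its input on the universal machine's tape completes the proof. $\square$
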